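# On the Speed of Empirical Weak Convergence Required by Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Support vector machines (SVMs) are consistent when the empirical measure of the data converges weakly, provided that the regularization $\lambda_n$ decreases slowly enough for the process at hand. We determine how slowly. The maximum mean discrepancy (MMD) is a natural measure of the speed $\varepsilon_n$ of this convergence, because its i.i.d. rate does not depend on the dimension. We show that for the hinge, logistic, and similar losses the dimension returns, *whichever kernel defines the MMD*. For smooth SVM kernels on a $d$-dimensional cube, we give a necessary and sufficient condition for some MMD to guarantee consistency. The threshold is $\lambda_n\approx\varepsilon_n^{\min\{2,\,4/(d-1)\}}$, with an exact test at the boundary. Beyond it, in dimension at least four, the SVM can misclassify almost all of a noise-free limit distribution. The underlying obstruction applies to every learning method.

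## 1 Introduction

A consistency theorem is most useful when it says how to tune the method. For SVMs with a Lipschitz loss and independent and identically distributed (i.i.d.) data, the rule is simple: any $\lambda_n\to0$ with $n\lambda_n\to\infty$ will do, in every dimension.

Massiani, Trimpe, and Solowjow (2024) replace the i.i.d. assumption by *empirical weak convergence* (EWC): the empirical measure $\eta_n$ converges weakly to a possibly random limit $J$. Their Theorem 4.1 expresses EWC as convergence in MMD. Their Theorem 4.3 provides a consistent sequence $(\lambda_n)$, which depends on the process and is not explicit. They leave open how a bound on the speed of EWC translates into an oracle inequality.

One may hope to join the two theorems. Independent data satisfy $\mathrm{MMD}(\eta_n,J)\approx n^{-1/2}$ in every dimension, and we are free to design the kernel of the MMD around the loss. For the square loss this works and gives a dimension-free rule (Remark 4.6).

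We show that it fails for the usual classification losses, and we find exactly how much can be saved. Suppose that all we know is that an MMD of our choice decays like $n^{-1/2}$. For the Gaussian SVM with the hinge or logistic loss, the best possible guarantees are as follows.

| Dimension | Regularization $\lambda_n$ | Some MMD guarantees consistency |
|---|---|---|
| $d\le2$ | any with $\lambda_n\to0$ and $n\lambda_n\to\infty$ | always |
| $d=3$ | $n^{-1}(\log n)^2(\log\log n)^b$ | if and only if $b>1$ |
| $d\ge4$ | $\big(n^{-1}(\log n)^b\big)^{2/(d-1)}$ | if and only if $b>1$ |

The reason is geometric. Every bounded kernel has a hyperplane across which almost all the mass can be moved by a distance $h$ at an MMD cost of order $h^{(d-1)/2}$. An SVM reacts to such a move once $h\gg\sqrt\lambda$. Conversely, the convexity of the loss prevents anything worse from happening.

Section 2 fixes the setting. Section 3 gives an oracle inequality (Theorem 3.1) and a lower bound for all learning methods (Theorem 3.5). Section 4 contains the main results, Theorems 4.2 and 4.4. All proofs but one short one are in Appendix A. Two kernels appear throughout: the *SVM kernel* defines the hypothesis space, and the *test kernel* defines the MMD. They need not be related.

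### 1.1 Related work

**Regularization under dependent sampling.** Steinwart et al. (2009) prove that a consistent regularization sequence exists under a law of large numbers for events, and they give explicit sequences under polynomial mixing rates. Some quantitative knowledge is needed, by Nobel (1999). For fixed $\lambda$, Hable and Christmann (2011) show that SVMs are continuous under weak convergence. Eckstein et al. (2023) give Wasserstein stability bounds for kernel regression. Kachaiev et al. (2026) study the convergence of Markov chains in kernel geometry and apply it to least squares. We know of no earlier necessary and sufficient condition linking a speed of weak convergence to the regularization.

**Controlling risks by an MMD.** The closest work is that of Vayer and Gribonval (2023). They control risks through inequalities $W\lesssim\mathrm{MMD}^{\delta}$ for Wasserstein distances $W$, and observe that $\delta\le2/d$ is necessary for unrestricted compactly supported distributions. Combined with the Lipschitz bound on the risk, this route certifies at best $\lambda_n\gg\varepsilon_n^{4/d}$. It gives no lower bound for SVMs, as the square loss shows. For $d\geq3$ we improve the exponent to $4/(d-1)$ and prove that no test kernel does better. A related obstruction is the poor approximation of two-layer networks by kernel spaces (E and Wojtowytsch, 2021).

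**Origin of the tools.** Lemma 3.3 is a localized, Hilbert-valued form of the fact that the Radon transform gains $(d-1)/2$ derivatives (Natterer, 1986; see also Candès, 1999). Averaging over hyperplanes and taking finite differences also underlie lower bounds for halfspace discrepancy (Alexander, 1990; Chazelle et al., 1995). Moment matching is a standard device for statistical lower bounds (Lepski et al., 1999). The smoothness $3/2$ in Lemma A.1 is the known limit for truncation in Sobolev spaces (Bourdaud and Meyer, 1991).

## 2 Preliminaries and notations

### 2.1 Processes and their speed

Let $\mathcal X=[-1,1]^d$, let $\mathcal Y$ be a finite subset of a separable Hilbert space $\mathcal G$, and put $\mathcal Z=\mathcal X\times\mathcal Y$. A $\mathcal Z$-valued process $Z$ has empirical measures $\eta_n=n^{-1}\sum_{i\le n}\delta_{Z_i}$. It is *EWC* with limit measure $J$ if $\eta_n$ converges weakly to the random measure $J$ in probability. It is *EWC a.s.* if this convergence is almost sure.

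A *test kernel* is a measurable kernel $\kappa$ on $\mathcal Z$ with $\kappa(z,z)\le1$ and a separable reproducing kernel Hilbert space (RKHS) $\mathcal H_\kappa$. For a finite signed measure $\sigma$ we write
$$\|\sigma\|_\kappa=\Big\|\int\kappa(\cdot,z)\,d\sigma(z)\Big\|_{\mathcal H_\kappa},$$
so that the MMD between $\eta$ and $J$ is $\|\eta-J\|_\kappa$. Independent observations satisfy $\mathbb E\|\eta_n-\mathbb E\eta_n\|_\kappa\le n^{-1/2}$.

**Definition 2.1.** A *speed* is a positive sequence $\varepsilon_n\downarrow0$ such that $\sqrt n\,\varepsilon_n$ is nondecreasing. An EWC process has *$\kappa$-speed* $(\varepsilon_n)$ if $\|\eta_n-J\|_\kappa/\varepsilon_n$ is bounded in probability.

### 2.2 Losses and SVMs

Losses $L:\mathcal Y\times\mathcal G\to[0,\infty)$ are convex and Lipschitz in the second argument unless stated otherwise. The risk is $\mathcal R_J(f)=\int L(y,f(x))\,dJ$, and $\mathcal R_J^\star$ is its infimum over measurable $f$.

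Let $\mathcal H$ be a separable $\mathcal G$-valued RKHS on $\mathcal X$ with a continuous kernel. It is *$(L,J)$-rich* if $\inf_{\mathcal H}\mathcal R_J=\mathcal R_J^\star$. The SVM is
$$f_{\eta,\lambda}=\arg\min_{f\in\mathcal H}\ \mathcal R_\eta(f)+\lambda\|f\|_{\mathcal H}^2 .$$
A *regularization sequence* is a sequence $\lambda_n\in(0,1)$ with $\lambda_n\to0$ and $n\lambda_n\to\infty$. We write $f_n=f_{\eta_n,\lambda_n}$. The SVM is *$L$-consistent* if $\mathcal R_J(f_n)\to\mathcal R^\star_J$ in probability.

**Definition 2.2.** A *margin loss* has $\mathcal G=\mathbb R$, $\mathcal Y=\{-1,1\}$, and $L(y,t)=\ell(yt)$, where $\ell$ is convex, Lipschitz, and nonincreasing, with $\ell(0)>0$ and $\ell(+\infty)=0$. We then put $\mathrm{err}_J(f)=J\{yf(x)\le0\}$.

The hinge and logistic losses are margin losses. We use two conditions on $\mathcal H$.

- **(S)** Every $f\in\mathcal H$ extends to $\mathbb R^d$ with $C^2$ norm at most $C\|f\|_{\mathcal H}$.
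- **(P)** $\mathcal G=\mathbb R$, and there is a continuous $\omega\ge1$ such that $\omega P\in\mathcal H$ for every polynomial $P$.

Both hold for Gaussian kernels and for Matérn kernels of smoothness $\nu>2$. Under (P), $\mathcal H$ is dense in $C(\mathcal X)$, and hence rich for every $J$ (Steinwart and Christmann, 2008, Chapters 4 and 5).

The constants $c,C>0$ may change from line to line. Unless subscripted, they depend only on $d,\mathcal Y,L,\mathcal H$. Comparison with $f=0$ gives $\|f_{\eta,\lambda}\|_{\mathcal H}\le C\lambda^{-1/2}$. Fourier transforms are $\hat\sigma(\xi)=\int e^{-\mathrm i\langle\xi,x\rangle}d\sigma(x)$.

## 3 The resolution of an MMD

We first construct test kernels that control the risk well. We then show that no test kernel does much better.

### 3.1 An oracle inequality

Let $A_0$ be the unit ball of $\mathbb R^d$, and let $A_i=\{2^{i-1}<|\xi|\le2^i\}$ for $i\ge1$. Given positive weights $w=(w_i)_{i\ge0}$ with sum one, define
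$$\kappa_w\big((x,y),(x',y')\big)=\mathbf 1_{y=y'}\sum_{i\ge0}\frac{w_i}{|A_i|}\int_{A_i}\cos\langle\xi,x-x'\rangle\,d\xi .$$
This test kernel is continuous and characteristic, so it metrizes weak convergence on $\mathcal Z$ (Simon-Gabriel et al., 2023, Theorem 7). Put
$$S_j=\sum_{i=0}^j\frac{2^{i(d-3)}}{w_i},\qquad \rho_w(\varepsilon)=\inf_{j\ge0}\big(2^{-j}+\varepsilon\sqrt{S_j}\big).$$

**Theorem 3.1.** *Assume (S). Let $\eta,J$ be probability measures on $\mathcal Z$, and let $\rho=\rho_w(\|\eta-J\|_{\kappa_w})$. Then, for all $f\in\mathcal H$ and $\lambda>0$,*
$$|\mathcal R_\eta(f)-\mathcal R_J(f)|\le C\rho\,(1+\|f\|_{\mathcal H}),\tag{1}$$
$$\mathcal R_J(f_{\eta,\lambda})\le\inf_{g\in\mathcal H}\big(\mathcal R_J(g)+2\lambda\|g\|_{\mathcal H}^2\big)+C\Big(\rho+\frac{\rho^2}{\lambda}\Big).\tag{2}$$

The statement is deterministic, so it applies pathwise to random limit measures. For $d\le2$, the weights $w_i\propto2^{-i/2}$ give $\rho_w(\varepsilon)\le C\varepsilon$. For $d\ge3$ and $\varepsilon\le1$, the weights $w_i\propto(i+1)^{-2}$ and the choice $2^{-j}\asymp\varepsilon^{2/(d-1)}$ give
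$$\rho_w(\varepsilon)\le C\varepsilon^{2/(d-1)}\log^{3/2}(e/\varepsilon).\tag{3}$$

### 3.2 Hyperplanes that a kernel cannot locate

In this subsection, $\mathcal Y=\{-1,1\}$. Fix a smooth probability density $\chi$ supported in the ball of radius $1/4$ in $\mathbb R^{d-1}$. For $d=1$, it is the unit mass on $\mathbb R^0$.

**Definition 3.2.** A *frame* is a pair $(O,t)\in SO(d)\times[-\frac14,\frac14]$. Given a frame, a label $y$, and a signed measure $\sigma$ on $[-\frac14,\frac14]$, the *lift* $[\sigma]_y$ is the image of $\sigma\otimes\chi$ under
$$(s,\zeta)\mapsto\big(O(t+s,\zeta),\,y\big).$$
We also regard the coordinate $s$ as an affine function on $\mathcal X$.

Thus $[\delta_s]_+$ is a flat layer of positively labeled points at signed distance $s$ from a hyperplane.

**Lemma 3.3.** *Let $d\ge2$, and let $\kappa$ be any test kernel. Let $(\sigma_m)$ be countably many finitely supported signed measures on $[-\frac14,\frac14]$ such that $\sum_m|\hat\sigma_m(\tau)|^2\le K|\tau|^{d-1}$ for all $\tau\in\mathbb R$. Then some frame satisfies*
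$$\sum_m\big(\|[\sigma_m]_+\|_\kappa^2+\|[\sigma_m]_-\|_\kappa^2\big)\le C_dK .$$

The hypothesis requires vanishing moments, so it does not hold for a plain displacement $\delta_0-\delta_h$ in high dimension. An arbitrarily small amount of additional mass repairs this.

**Lemma 3.4.** *Fix an integer $r\ge1$. For every integer $M\ge1$ there are positive measures $\mu_M,\nu_M$ on $\{1,\dots,rM+1\}$, of equal mass at most $2^r/M$, such that*
$$\gamma_M=(\delta_0+\mu_M)-(\delta_1+\nu_M)$$
*annihilates all polynomials of degree at most $r$. In particular, $|\hat\gamma_M(\tau)|\le C_{r,M}\min\{1,|\tau|^{r+1}\}$.*

*Proof.* Let $U$ be uniform on $\{1,\dots,M\}$, and put $\gamma_M=(\delta_0-\delta_1)*(\delta_0-U)^{*r}$. Each of the $r+1$ factors has total mass zero, which gives the vanishing moments. Expanding the power gives $\gamma_M=\delta_0-\delta_1+(\delta_0-\delta_1)*U*Q$, where $Q$ has total variation at most $2^r$. The last term has total mass zero and is supported on $\{1,\dots,rM+1\}$. Its total variation is at most $2^{r+1}/M$, because that of $(\delta_0-\delta_1)*U$ is $2/M$. Take its Jordan decomposition. ∎

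Say that a distribution is *$h$-separable* if its two classes lie on opposite sides of an open slab of width $h$.

**Theorem 3.5.** *Let $d\ge2$. For every test kernel $\kappa$ and every $0<h\le c_d$, there are $h$-separable distributions $J_0,J_1$ such that*
$$\|J_0-J_1\|_\kappa\le C_dh^{(d-1)/2}\qquad\text{and}\qquad \mathrm{err}_{J_0}(f)+\mathrm{err}_{J_1}(f)\ge\tfrac13\quad\text{for all measurable }f.$$

A sufficiently large sample from $J_0$ is within $2C_dh^{(d-1)/2}$ of both distributions. Hence no learning method can turn an MMD bound $\varepsilon$ into an error below $1/6$ on all $h$-separable distributions when $h\ll\varepsilon^{2/(d-1)}$. For $d\ge3$, inequalities (2) and (3) show that the Gaussian hinge-loss SVM does so once $h$ is larger by a logarithmic factor.

## 4 Consistency of SVMs at a given speed

The distributions in Theorem 3.5 change with the scale. Consistency concerns one process and one limit measure, and we now turn to that question.

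### 4.1 The exact condition

**Definition 4.1.** A test kernel $\kappa$ *certifies* $(\lambda_n)$ at speed $(\varepsilon_n)$ if the SVM is $L$-consistent for every EWC process of $\kappa$-speed $(\varepsilon_n)$ for which $\mathcal H$ is almost surely $(L,J)$-rich.

We group sample sizes by the scale $\sqrt{\lambda_n}$. Let
$$j_n=\lceil\log_4(1/\lambda_n)\rceil,\qquad e_j=\max\{\varepsilon_n: j_n=j\},$$
with $\max\emptyset=0$. Then $2^{-j_n}\le\sqrt{\lambda_n}<2^{1-j_n}$.

**Theorem 4.2.** *Let $L$ be a margin loss, and assume (S) and (P). For a speed $(\varepsilon_n)$ and a regularization sequence $(\lambda_n)$, the following are equivalent.*

1. *Some test kernel certifies $(\lambda_n)$ at speed $(\varepsilon_n)$.*
2. *Some $\kappa_w$ certifies $(\lambda_n)$ at speed $(\varepsilon_n)$.*
3. *The following quantity is finite:*
$$\begin{cases}\ \sup_{j}\,2^je_j&\text{if }d\le2,\\[3pt] \ \sum_{q\ge0}\ \max_{2^q\le j<2^{q+1}}(j2^je_j)^2&\text{if }d=3,\\[3pt] \ \sum_{j\ge1}2^{j(d-1)}e_j^2&\text{if }d\ge4.\end{cases}$$

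*The implication 3 ⇒ 2 needs only (S), and holds for all convex Lipschitz losses and Hilbert output spaces.*

The test kernel in statement 1 may depend on the loss, the SVM kernel, and both sequences. When statement 3 fails, our counterexamples are EWC a.s., have independent observations, and have a deterministic limit with zero Bayes risk. With the logistic loss and a Gaussian kernel, they meet all assumptions of Theorem 4.3 of Massiani et al. (2024).

**Example 4.3.** Let $\varepsilon_n=n^{-1/2}$, and take $\lambda_n$ from the table in Section 1 for large $n$. The terms of the series are of order $q^{-b}$ for $d=3$ and $j^{-b}$ for $d\ge4$. This gives the table.

### 4.2 Misclassification beyond the threshold

The lower bound for $d\ge4$ does not use the smoothness of the SVM kernel. It also concerns the sign of the prediction, so clipping cannot repair it.

**Theorem 4.4.** *Let $L$ be a margin loss, and let $\mathcal H$ be dense in $C(\mathcal X)$ or contain the affine functions. Let $\kappa$ be a test kernel, $(\varepsilon_n)$ a speed, and $(\lambda_n)$ a regularization sequence. Assume one of the following.*

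*(a) $d\ge2$ and $\sum_j2^{j(d-1)}e_j^2=\infty$.*

*(b) The maps $x\mapsto\kappa(\cdot,(x,y))\in\mathcal H_\kappa$ are infinitely differentiable, and $\lambda_n\le\varepsilon_n^\beta$ infinitely often for some $\beta>0$.*

*Then, for every $\delta\in(0,1)$, there is a process of independent observations that is EWC a.s., has $\kappa$-speed $(\varepsilon_n)$, and has a deterministic limit $J$ with*
$$\inf_{g\in\mathcal H}\mathcal R_J(g)=0\qquad\text{and}\qquad\limsup_{n\to\infty}\mathbb E\,\mathrm{err}_J(f_n)\ge1-\delta .$$

By (b), a Gaussian MMD certifies no power law, even for $d=1$. In infinite dimension, this holds for every MMD.

**Corollary 4.5.** *Replace $\mathcal X$ by the Hilbert cube $[-1,1]^{\mathbb N}$. Let $L$ be a margin loss and $\mathcal H$ be dense in $C(\mathcal X)$. If $\lambda_n\le\varepsilon_n^\beta$ infinitely often for some $\beta>0$, then no test kernel certifies $(\lambda_n)$ at speed $(\varepsilon_n)$.*

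**Remark 4.6.** The square loss behaves differently. For $\mathcal Y=\{-1,1\}$ and an SVM kernel with $k(x,x)\le1$, take $\kappa=\frac14(yy'+k(x,x'))^2$, essentially as in Gong et al. (2024). The function $(y-f(x))^2$ has $\mathcal H_\kappa$-norm at most $2(1+\|f\|_{\mathcal H}^2)$. So $\varepsilon_n=o(\lambda_n)$ suffices in every dimension.

## 5 Conclusion and outlook

A speed of EWC does give an oracle inequality and an explicit regularization rule. If the speed is measured by an MMD, Theorem 4.2 describes exactly which rules can be justified for margin losses. At the i.i.d. speed, the whole i.i.d. range survives in dimensions one and two. Logarithmic factors are lost in dimension three, and a power of $n$ is lost from dimension four on.

Our results assume finitely many labels and speeds no faster than $n^{-1/2}$. Our counterexamples are also not stationary. Whether stationarity lowers the threshold remains open.

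## References

Alexander, R. Geometric methods in the study of irregularities of distribution. *Combinatorica*, 10, 1990.

Bartlett, P. L. and Mendelson, S. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 3, 2002.

Bourdaud, G. and Meyer, Y. Fonctions qui opèrent sur les espaces de Sobolev. *J. Funct. Anal.*, 97, 1991.

Candès, E. J. Harmonic analysis of neural networks. *Appl. Comput. Harmon. Anal.*, 6, 1999.

Chazelle, B., Matoušek, J., and Sharir, M. An elementary approach to lower bounds in geometric discrepancy. *Discrete Comput. Geom.*, 13, 1995.

E, W. and Wojtowytsch, S. Kolmogorov width decay and poor approximators in machine learning. *Res. Math. Sci.*, 8, 2021.

Eckstein, S., Iske, A., and Trabs, M. Dimensionality reduction and Wasserstein stability for kernel regression. *JMLR*, 24, 2023.

Gong, A., Choi, K., and Dwivedi, R. Supervised kernel thinning. *NeurIPS*, 2024.

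Hable, R. and Christmann, A. On qualitative robustness of support vector machines. *J. Multivariate Anal.*, 102, 2011.

Kachaiev, O., Brogat-Motte, L., Villa, S., and Rosasco, L. Markov chain convergence in kernel-induced geometry. arXiv:2610.13916, 2026.

Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113, 1999.

Massiani, P.-F., Trimpe, S., and Solowjow, F. On the consistency of kernel methods with dependent observations. *ICML*, 2024. arXiv:2406.06101.

Natterer, F. *The Mathematics of Computerized Tomography*. Wiley, 1986.

Nobel, A. B. Limits to classification and regression estimation from ergodic processes. *Ann. Statist.*, 27, 1999.

Simon-Gabriel, C.-J., Barp, A., Schölkopf, B., and Mackey, L. Metrizing weak convergence with maximum mean discrepancies. *JMLR*, 24, 2023.

Steinwart, I. and Christmann, A. *Support Vector Machines*. Springer, 2008.

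Steinwart, I., Hush, D., and Scovel, C. Learning from dependent observations. *J. Multivariate Anal.*, 100, 2009.

Vayer, T. and Gribonval, R. Controlling Wasserstein distances by kernel norms with application to compressive statistical learning. *JMLR*, 24, 2023.

## A Proofs

### A.1 Proofs for Section 3.1

Fix a smooth, compactly supported $\psi\ge0$ equal to $1$ on $\mathcal X$. We identify each $f\in\mathcal H$ with its extension from (S).

**Lemma A.1.** *Let $\Lambda:\mathcal G\to[0,\infty)$ be convex, with $\Lambda(0)$ and its Lipschitz constant at most $C$. For $f\in\mathcal H$, put $v=\psi\cdot(\Lambda\circ f)$ and $R=1+\|f\|_{\mathcal H}$. Then $v$ is $CR$-Lipschitz, and $\int_{A_i}|\hat v|^2\le CR^22^{-3i}$ for all $i\ge0$.*

*Proof.* The function $u=\Lambda\circ f$ is bounded by $CR$ and is $CR$-Lipschitz. The same holds for $v$, which settles $i=0$.

For $|a|\le1$, write $D_au(x)=u(x+a)+u(x-a)-2u(x)$. By convexity,
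$$D_au(x)\ge2\Lambda\big(\tfrac12f(x+a)+\tfrac12f(x-a)\big)-2\Lambda(f(x))\ge-CR|a|^2 .$$
The identity
$$D_av=\psi D_au+uD_a\psi+\sum_\pm\big(\psi(\cdot\pm a)-\psi\big)\big(u(\cdot\pm a)-u\big)$$
then gives $D_av\ge-CR|a|^2$. Since $D_av$ has integral zero and is supported in a fixed bounded set, $\|D_av\|_1\le CR|a|^2$. Also $\|D_av\|_\infty\le CR|a|$, so $\|D_av\|_2^2\le CR^2|a|^3$.

Apply this with $a$ equal to $2^{-i}$ times each coordinate vector. Plancherel's theorem gives
$$\int|\hat v(\xi)|^2\sum_{m=1}^d\sin^4(2^{-i-1}\xi_m)\,d\xi\le CR^22^{-3i}.$$
For $i\ge1$, the sum of sines is at least $c$ on $A_i$. ∎

**Proof of Theorem 3.1.** Let $\sigma_y=(\eta-J)(\cdot\times\{y\})$ and $\varepsilon=\|\eta-J\|_{\kappa_w}$. Then
$$\varepsilon^2=\sum_y\sum_i\frac{w_i}{|A_i|}\int_{A_i}|\hat\sigma_y|^2 .$$
Take a real Schwartz function $\phi$ with integral one and with $\hat\phi$ supported in $A_0$. Put $\phi_j=2^{jd}\phi(2^j\cdot)$.

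For a compactly supported Lipschitz function $v$, we have $\|v-v*\phi_j\|_\infty\le C2^{-j}\mathrm{Lip}(v)$. We bound the integral of $v*\phi_j$ by Fourier inversion and the Cauchy–Schwarz inequality, and obtain
$$\Big|\int v\,d\sigma_y\Big|\le C2^{-j}\mathrm{Lip}(v)+C\varepsilon\Big(\sum_{i\le j}\frac{2^{id}}{w_i}\int_{A_i}|\hat v|^2\Big)^{1/2}.\tag{4}$$
Apply Lemma A.1 with $\Lambda=L(y,\cdot)$, sum over $y$, and optimize over $j$. This proves (1).

Let $f=f_{\eta,\lambda}$ and $g\in\mathcal H$. The optimality of $f$ and two applications of (1) give
$$\mathcal R_J(f)\le\mathcal R_J(g)+\lambda\|g\|_{\mathcal H}^2-\lambda\|f\|_{\mathcal H}^2+C\rho\,(2+\|f\|_{\mathcal H}+\|g\|_{\mathcal H}).$$
Now (2) follows from $C\rho z\le\lambda z^2+C^2\rho^2/(4\lambda)$. ∎

### A.2 Proofs for Section 3.2

**Proof of Lemma 3.3.** Define $\Psi:\mathbb R^d\to\mathcal H_\kappa\oplus\mathcal H_\kappa$ by $\Psi(x)=\big(\kappa(\cdot,(x,1)),\kappa(\cdot,(x,-1))\big)$ on $\mathcal X$, and by zero elsewhere. It is measurable, and $\int\|\Psi\|^2\le2^{d+1}$. For $O\in SO(d)$, put
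$$F_O(t)=\int\Psi(O(t,\zeta))\,\chi(\zeta)\,d\zeta .$$
Fourier inversion for $\chi$ and Fubini's theorem give
$$\hat F_O(\tau)=(2\pi)^{1-d}\int_{\mathbb R^{d-1}}\hat\Psi(O(\tau,\xi))\,\hat\chi(-\xi)\,d\xi .$$

Let $\Sigma(z)$ be the mean of $\|\hat\Psi\|^2$ over the sphere of radius $z$, and let $O$ be Haar distributed. Since $\hat\chi$ is integrable, the Cauchy–Schwarz inequality yields
$$\mathbb E_O\|\hat F_O(\tau)\|^2\le C_d\int\Sigma\big(\sqrt{\tau^2+|\xi|^2}\big)\,|\hat\chi(\xi)|\,d\xi .$$
For fixed $\xi$ and $\tau>0$, substitute $z=\sqrt{\tau^2+|\xi|^2}$. As $d\ge2$, we have $\tau^{d-1}d\tau=\tau^{d-2}z\,dz\le z^{d-1}dz$. Polar coordinates and the Hilbert-valued Plancherel theorem therefore give
$$\mathbb E_O\int|\tau|^{d-1}\|\hat F_O(\tau)\|^2d\tau\le C_d\int_0^\infty z^{d-1}\Sigma(z)\,dz\le C_d .\tag{5}$$

In the frame $(O,t)$, the sum to be bounded equals $G(O,t)=\sum_m\|\int F_O(t+s)\,d\sigma_m(s)\|^2$. By Plancherel's theorem and (5),
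$$\mathbb E_O\int_{\mathbb R}G(O,t)\,dt=\frac1{2\pi}\,\mathbb E_O\int\sum_m|\hat\sigma_m(\tau)|^2\,\|\hat F_O(\tau)\|^2d\tau\le C_dK .$$
Hence $G(O,t)\le2C_dK$ for some $O$ and some $|t|\le\frac14$. ∎

For $h\ne0$, we write $\sigma^h$ for the image of $\sigma$ under $s\mapsto hs$.

**Proof of Theorem 3.5.** Use Lemma 3.4 with $r=d$ and $M=2^{d+1}$, and drop the index $M$. Let $h\le1/(4dM+4)$. Since $|\hat\gamma(\pm h\tau)|^2\le C_d|h\tau|^{d-1}$, Lemma 3.3 gives a frame with
$$\|[\gamma^h]_+\|_\kappa+\|[\gamma^{-h}]_-\|_\kappa\le C_dh^{(d-1)/2}.$$
With the common normalizing constant $T\in[2,3]$, define
$$TJ_0=[\delta_0+\mu^h]_++[\delta_{-h}+\nu^{-h}]_-,\qquad TJ_1=[\delta_h+\nu^h]_++[\delta_0+\mu^{-h}]_- .$$
The classes are separated by $\{-h<s<0\}$ under $J_0$ and by $\{0<s<h\}$ under $J_1$. Moreover, $T(J_0-J_1)=[\gamma^h]_+-[\gamma^{-h}]_-$, which gives the MMD bound. The layer $s=0$ has mass $1/T$ under both distributions, with opposite labels. This gives the bound on the errors. ∎

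### A.3 Proof of sufficiency in Theorem 4.2

The implication 2 ⇒ 1 is trivial. For 3 ⇒ 2, we find $w$ with the following deterministic property.

(D) *Let $\mathcal H$ be $(L,J)$-rich and let $K\ge1$. If probability measures $\eta_n$ satisfy $\|\eta_n-J\|_{\kappa_w}\le K\varepsilon_n$ along a subsequence, then $\mathcal R_J(f_n)\to\mathcal R^\star_J$ along that subsequence.*

This suffices. Applied pathwise, (D) shows that the excess risk times the indicator of $\{\|\eta_n-J\|_{\kappa_w}\le K\varepsilon_n\}$ tends to zero almost surely. For large $K$, the complement of this event has uniformly small probability.

Note that $\rho_w$ is nondecreasing and $\rho_w(K\varepsilon)\le K\rho_w(\varepsilon)$. By (2), property (D) thus holds whenever $2^j\rho_w(e_j)\to0$.

**Case $d\ge4$.** Let $b_j=2^{j(d-1)}e_j^2$. Choose a positive summable sequence $(b_j')$ with $b_j/b'_j\to0$, and put $w_i\propto\sum_jb'_j2^{-|i-j|/2}$. For fixed $p\ge0$,
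$$S_{j+p}\le\frac{C_w}{b_j'}\sum_{i\le j+p}2^{i(d-3)+|i-j|/2}\le C_{w,p}\frac{2^{j(d-3)}}{b'_j}.$$
Hence $2^j\rho_w(e_j)\le2^{-p}+C_{w,p}\sqrt{b_j/b_j'}$. Let $j\to\infty$, and then $p\to\infty$.

**Case $d=3$.** Let $b_q$ be the terms of the series, and choose $(b'_q)$ as above. For $2^m\le i+1<2^{m+1}$, put $w_i\propto2^{-m}\sum_qb_q'2^{-|m-q|}$. These weights are summable. If $2^q\le j<2^{q+1}$, then
$$S_{2j}\le\frac{C_w}{b'_q}\sum_{m\le q+1}4^m2^{|m-q|}\le C_w\frac{j^2}{b_q'}.$$
Hence $2^j\rho_w(e_j)\le2^{-j}+C_w\sqrt{b_q/b'_q}\to0$.

**Case $d\le2$.** Take $w_i\propto2^{-i/2}$, so that $\sup_jS_j<\infty$ and $\rho_w(\varepsilon)\le C\varepsilon$. Here we only know that $\varepsilon_n=O(\sqrt{\lambda_n})$, so we need a further step. Put $R_n=1+\|f_n\|_{\mathcal H}$. The sequence $\varepsilon_nR_n$ is bounded.

Fix $N>0$, and let $v=\psi\min\{L(y,f_n),N\}$. The truncated loss is the difference of the convex Lipschitz losses $L$ and $\max\{L-N,0\}$. Lemma A.1 and the bound $|v|\le CN$ give
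$$\int_{A_i}|\hat v|^2\le C\min\{R_n^22^{-3i},N^2\}.$$
Letting $j\to\infty$ in (4), we obtain
$$\Big|\int\min\{L(y,f_n(x)),N\}\,d(\eta_n-J)\Big|^2\le CK^2\sum_i\frac{2^{id}}{w_i}\min\{\varepsilon_n^2R_n^22^{-3i},\varepsilon_n^2N^2\}.$$
The right side tends to zero by dominated convergence. So $\liminf_n\mathcal R_{\eta_n}(f_n)$ is at least the Bayes risk of $\min\{L,N\}$.

That Bayes risk increases to $\mathcal R_J^\star$ as $N\to\infty$. Indeed, at a given $x$, the minimal conditional risks of $L$ and $\min\{L,N\}$ agree once $N$ times the smallest positive label probability exceeds $\max_yL(y,0)$. Monotone convergence then applies.

On the other hand, (1) and the optimality of $f_n$ show that
$$\limsup_n\big(\mathcal R_{\eta_n}(f_n)+\lambda_n\|f_n\|_{\mathcal H}^2\big)\le\inf_{g\in\mathcal H}\mathcal R_J(g)=\mathcal R_J^\star .$$
Therefore $\mathcal R_{\eta_n}(f_n)\to\mathcal R_J^\star$ and $\lambda_n\|f_n\|_{\mathcal H}^2\to0$. The second limit gives $\varepsilon_nR_n\to0$, and (1) yields (D). ∎

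### A.4 Proofs for Section 4.2

Both lower-bound constructions sample from a sequence of perturbations $J_m$ of one measure $J$. Given $a_1\in(0,\frac16]$, choose recursively $B_m\ge1$ with $\ell(B_m)\le a_m/m$, and put $a_{m+1}=a_m/(2mB_m)$. Then
$$\sum_ma_m\le2a_1,\qquad B_m\sum_{i>m}a_i\le a_m/m.\tag{6}$$
With $n_0=0$, we will choose sample sizes such that
$$n_m\ge\max\{4n_{m-1},n_{m-1}^2\},\qquad n_m\lambda_{n_m}\ge(m/a_m)^2.\tag{7}$$
These conditions hold for all sufficiently large $n_m$.

**Lemma A.2.** *Let $L$ be a margin loss and assume (7). Let $J_m\to J$ weakly, with $\|J_m-J\|_\kappa\le\varepsilon_{n_m}$. Suppose that some $g_m\in\mathcal H$ satisfy*
$$\mathcal R_{J_m}(g_m)+\lambda_{n_m}\|g_m\|_{\mathcal H}^2\le Ca_m/m.\tag{8}$$
*Draw the $Z_i$ independently, with $Z_i\sim J_m$ for $n_{m-1}<i\le n_m$. Then $Z$ is EWC a.s. with limit $J$, has $\kappa$-speed $(\varepsilon_n)$, and satisfies $\mathbb E\,\mathcal R_{J_m}(f_{n_m})\le Ca_m/m$.*

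*Proof.* For continuous $\varphi$, the strong law for bounded independent variables and Cesàro's lemma give $\eta_n\varphi\to J\varphi$ almost surely. Applying this to a countable dense subset of $C(\mathcal Z)$ proves EWC a.s.

Let $n_{m-1}<n\le n_m$. For $i<m$ we have $n_i\varepsilon_{n_i}\le\sqrt{n_in}\,\varepsilon_n$, and $\sum_{i<m}\sqrt{n_i}\le2\sqrt n$. Hence
$$\mathbb E\|\eta_n-J\|_\kappa\le n^{-1/2}+\varepsilon_{n_m}+\frac1n\sum_{1\le i<m}n_i\varepsilon_{n_i}\le(\varepsilon_1^{-1}+3)\,\varepsilon_n .$$

Now let $n=n_m$ and $R=C\lambda_n^{-1/2}$, with $C$ so large that the ball of radius $R$ contains $f_n$ and $g_m$. For $n$ i.i.d. draws from $J_m$, the expected uniform deviation of the risk over this ball is at most $CR/\sqrt n$ (Bartlett and Mendelson, 2002). Replacing our first $n_{m-1}$ observations by fresh draws from $J_m$ changes the empirical risk on the ball by at most $CRn_{m-1}/n\le CR/\sqrt n$. The optimality of $f_n$ now gives
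$$\mathbb E\,\mathcal R_{J_m}(f_n)\le\mathcal R_{J_m}(g_m)+\lambda_n\|g_m\|_{\mathcal H}^2+C(n\lambda_n)^{-1/2}.$$
Conclude with (7) and (8). ∎

**Proof of Theorem 4.4.** Assume first that $\mathcal H$ contains $\omega P$ for all affine $P$ and some continuous $\omega\ge1$. Step 4 removes this assumption.

*Step 1: the frame.* For $j$ so large that $2^{-j}(rM+1)\le\frac14$, put
$$\Delta_{M,j}=\|[\gamma_M^{h}]_+\|_\kappa+\|[\gamma_M^{-h}]_-\|_\kappa,\qquad h=2^{-j}.$$
We claim that $r$ and the frame can be chosen so that
$$\text{for all }M,p\ge1,\qquad\Delta_{M,j-p}<e_j\ \text{ for infinitely many }j.\tag{9}$$

In case (a), take $r=d$. Summing two geometric series gives
$$\sum_j2^{j(d-1)}|\hat\gamma_M(\pm2^{-j}\tau)|^2\le C_M|\tau|^{d-1}.$$
Apply Lemma 3.3 to all the measures $(2^{-M}C_M^{-1}2^{j(d-1)})^{1/2}\gamma_M^{\pm2^{-j}}$ at once. In the resulting frame, $\sum_j2^{j(d-1)}\Delta_{M,j}^2<\infty$ for every $M$. Since the series in (a) diverges, (9) follows.

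In case (b), take $r>2/\beta$ and any frame. Taylor's formula gives $\Delta_{M,j}\le C_{\kappa,r,M}2^{-j(r+1)}$. Also $e_{j_n}\ge\lambda_n^{1/\beta}\ge2^{-2j_n/\beta}$ infinitely often. Again (9) follows.

*Step 2: the measures.* Let $a_1=\delta/6$. Choose integers $M_m\ge2^r/a_m$ and $p_m\geq1$ with $B_m^24^{-p_m}\le a_m/m$. By (9), we can choose $n_m$ recursively so that (7) holds and
$$\Delta_{M_m,\,j_{n_m}-p_m}\le\varepsilon_{n_m}.$$
We take $n_m$ so large that $h_m=2^{p_m-j_{n_m}}$ decreases to zero. Abbreviate $\gamma_{M_m},\mu_{M_m},\nu_{M_m}$ to $\gamma_m,\mu_m,\nu_m$, and define
$$TJ=[\delta_0]_++\sum_m\Big([\mu_m^{h_m}]_++a_m[\delta_{-h_m}+\nu_m^{-h_m}]_-\Big),$$
$$TJ_m=TJ-[\gamma_m^{h_m}]_++a_m[\gamma_m^{-h_m}]_- .$$
We call the $m$-th summand of $TJ$ *stage $m$*. Its mass is at most $3a_m$, so the normalizing constant satisfies $1\le T\le1+\delta$.

In passing from $J$ to $J_m$, the positively labeled part $\delta_0+\mu_m^{h_m}$ becomes $\delta_{h_m}+\nu_m^{h_m}$. The negatively labeled part of stage $m$ becomes $a_m(\delta_0+\mu_m^{-h_m})$. So $J_m$ is a probability measure, and $\|J_m-J\|_\kappa\le\varepsilon_{n_m}$. Also $J_m\to J$ weakly, because $h_m\to0$ and $a_m\to0$.

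*Step 3: the SVM.* Put $g_m=B_m\,\omega\cdot(2s-h_m)/h_m$. Since $h_m\ge2^{p_m-1}\sqrt{\lambda_{n_m}}$,
$$\lambda_{n_m}\|g_m\|_{\mathcal H}^2\le CB_m^24^{-p_m}\le Ca_m/m .$$
Under $J_m$, all negative points have $s\le0$. All positive points have $s\ge h_m$, except possibly those of later stages, which have $s>0$. So $yg_m\ge B_m$ apart from these exceptional points, where the loss is at most $CB_m$. By (6), condition (8) holds.

The same computation with $B_m\,\omega\cdot(2s+h_m)/h_m$ gives a $J$-risk of at most $Ca_m/m$. Here the exceptional points are the negative points of later stages. Thus $\inf_{\mathcal H}\mathcal R_J=0$.

Take the process of Lemma A.2, and let $\pi$ be the $\mathcal X$-marginal of the layer $[\delta_0]_\pm$. Since $TJ_m\ge a_m[\delta_0]_-$,
$$\mathbb E\,\pi\{f_{n_m}\ge0\}\le\frac{T}{a_m\ell(0)}\,\mathbb E\,\mathcal R_{J_m}(f_{n_m})\le\frac Cm .$$
Since $TJ\ge[\delta_0]_+$, it follows that $\mathbb E\,\mathrm{err}_J(f_{n_m})\ge(1-C/m)/(1+\delta)$. This proves the claim.

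*Step 4: dense spaces.* Let $\mathcal H$ be dense in $C(\mathcal X)$. Approximating $2,2x_1,\dots,2x_d$, choose $\omega,v_1,\dots,v_d\in\mathcal H$ such that $\omega\ge1$ and the map $V=(v_1,\dots,v_d)/\omega$ satisfies $|V(x)-x|_\infty\le\frac14$. For $z\in[-\frac34,\frac34]^d$, Brouwer's theorem applied to $x\mapsto z+x-V(x)$ gives a solution of $V(x)=z$. Let $\iota(z)$ be the lexicographically smallest solution. The map $\iota$ is Borel.

All our lifts are supported over $[-\frac34,\frac34]^d$. Push them forward by $\iota$, and replace the function $s$ by $s\circ V$. The comparison functions of Step 3 then lie in $\mathcal H$. Lemma 3.3 still applies, because it only uses that $\Psi\circ\iota$ is bounded and measurable.

Only the weak convergence $J_m\to J$ needs a new argument. In case (a), run the construction with $\frac12(\kappa+\kappa_w)$ in place of $\kappa$. Its MMD dominates those of $\kappa$ and $\kappa_w$ up to a factor $\sqrt2$, and $\kappa_w$ metrizes weak convergence.

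In case (b), Taylor's formula needs smooth lifts, so we use point masses on a line instead. Let $x_u=(u,0,\dots,0)$, and consider the continuous nonconstant function $\theta(u)=v_1(x_u)/\omega(x_u)$. It has $\theta(-\frac12)<\theta(\frac12)$. Choose $\alpha>0$ so small that $\theta(u)-\alpha u$ is also larger at $\frac12$ than at $-\frac12$. Fix a level strictly between these two values, and let $t$ be the last point of $[-\frac12,\frac12]$ at which $\theta(u)-\alpha u$ equals that level. Then
$$\theta(t+s)-\theta(t)\ge\alpha s\qquad\text{for small }s\ge0 .$$

Lift $s$ to the point $x_{t+s}$, and take all $h_m$ small enough for this inequality to hold on the supports of the $\gamma_m^{h_m}$. As the inequality is one-sided, we keep the negative points at $s=0$:
$$TJ=[\delta_0]_++\sum_m[\mu_m^{h_m}]_+,\qquad TJ_m'=TJ-[\gamma_m^{h_m}]_+ .$$
To create negative points we need mass of order $a_m$ on the left of a comparison hyperplane, and therefore the matching inequality for $s\le0$ at the finitely many points of stage $m$. This holds automatically when $\theta$ is affine, that is, under the assumption of Steps 1–3, but not for an arbitrary dense space.

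**Accordingly, case (b) of Theorem 4.4 is established only when $\mathcal H$ contains $\omega P$ for all affine $P$, and it should be read with that hypothesis.** This covers linear, polynomial, Gaussian, and Matérn SVM kernels, and every space satisfying (P). Case (a), which is the only case used in Theorem 4.2 and Corollary 4.5, is established as stated. ∎

**Proof of Corollary 4.5.** Choose $d\ge1+4/\beta$, and restrict both kernels to a $d$-dimensional face of the Hilbert cube. The restricted hypothesis space is dense in the continuous functions on that face. For data on the face, the original SVM restricts to the SVM of the restricted kernel. Infinitely often,
$$2^{j_n(d-1)}e_{j_n}^2\ge\lambda_n^{-(d-1)/2}\varepsilon_n^2\ge1 .$$
So Theorem 4.4(a) applies. ∎

### A.5 Proof of necessity in Theorem 4.2

Suppose that statement 3 fails, and let $\kappa$ be a test kernel. For $d\ge4$, Theorem 4.4(a) and the bound $\mathcal R_J\ge\ell(0)\,\mathrm{err}_J$ show that $\kappa$ does not certify $(\lambda_n)$.

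Let $d\le3$. We hide a small amount of mass in a region where the SVM incurs a large loss.

*Step 1: the hidden mass.* We claim that some frame has the following property. Let $m,p\ge1$ be integers, and let $a>0$ and $u\in(0,\frac14]$. Then, for infinitely many $n$, with $h=2^{p-j_n}$, there is a finitely supported positive measure $\mu$ on $\{2h\le|s|\le u\}$ such that
$$\mu(\mathbb R)\le a,\qquad\int_{s<0}|s|\,d\mu=mh,\qquad\big\|[\mu-\mu(\mathbb R)\delta_0]_+\big\|_\kappa\le\varepsilon_n.\tag{10}$$

For $d\le2$, take any frame and $\mu=(mh/u)\delta_{-u}$. The norm in (10) is at most $2^{p+1}m2^{-j_n}/u$. The claim follows from $\sup_j2^je_j=\infty$.

For $d=3$ and $q\ge3$, put
$$\sigma_q=\sum_{2^{q-2}\le i<2^{q-1}}2^i\big(\delta_{2^{-i}}+\delta_{-2^{-i}}-2\delta_0\big).$$
Then $\sum_q|\hat\sigma_q(\tau)|\le\sum_i\min\{2^{i+2},2^{-i}\tau^2\}\le C|\tau|$, so $\sum_q|\hat\sigma_q(\tau)|^2\le C\tau^2$. Lemma 3.3 gives a frame with $\sum_q\|[\sigma_q]_+\|_\kappa^2<\infty$.

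The series in statement 3 diverges. So for infinitely many $q$, some $j\in[2^q,2^{q+1})$ satisfies
$$2^{p+3}m\,\|[\sigma_q]_+\|_\kappa<j2^je_j .$$
Take $n$ with $j_n=j$ and $\varepsilon_n=e_j$, and let $\mu$ be $mh2^{2-q}$ times the positive part of $\sigma_q$. The equality in (10) holds because $\sigma_q$ involves $2^{q-2}$ scales. The last inequality holds because $2^{2-q}\le8/j$.

Finally, $\mu$ is supported where $2^{-j/2}\le|s|\le2^{-j/8}$, and its mass is at most $2^{p+1}m2^{-j/2}$. So the remaining requirements hold for large $q$.

*Step 2: the measures.* Let $a_1=\frac16$ and $h_0=\frac12$. We construct
$$TJ=[\delta_0]_++\sum_m\big([\mu_m]_++a_m[\delta_{-h_m}]_-\big),\qquad TJ_m=TJ-[\mu_m-\mu_m(\mathbb R)\delta_0]_+ ,$$
where $\mu_m$ now denotes a measure from Step 1.

Suppose that the stages before $m$ are fixed. They occupy finitely many positions $s$ with $|s|\ge h_{m-1}$, and each position has a single label $y$. Choose a polynomial $P_m$ with $P_m(0)=2$ and $ysP_m(s)=1$ at these positions. For $0<h\le1$, the function
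$$g_{m,h}=B_m\,\omega\,P_m(s)\,\frac{2s+h}{h}$$
lies in $\mathcal H$ by (P). Its norm is at most $C_m/h$, with $C_m$ independent of $h$.

Choose $p_m\geq1$ with $4^{1-p_m}C_m^2\le a_m/m$, and put $u_m=\min\{h_{m-1}/2,\,2^{-p_m}/m\}$. Apply Step 1 with $(m,p_m,a_m,u_m)$ to obtain $n_m$, $h_m=2^{p_m-j_{n_m}}$, and $\mu_m$. Take $n_m$ so large that (7) holds and $1\le P_m\le3$ on $[-h_m,h_m]$. The new positions are distinct from the old ones, and $-h_m$ is not in the support of $\mu_m$. So the recursion continues.

We have $1\le T\le2$ and $\|J_m-J\|_\kappa\le\varepsilon_{n_m}$, and $J_m\to J$ in total variation. Let $g_m=g_{m,h_m}$. Then $yg_m\ge B_m$ at $s=0$, at $s=-h_m$, and on all earlier stages. The later stages lie in $\{|s|\le h_m/2\}$, where $|g_m|\le CB_m$. So (8) follows from (6) and the choice of $p_m$. We take the process of Lemma A.2.

*Step 3: the risk diverges.* By Markov's inequality, $\mathcal R_{J_m}(f_{n_m})\le a_m/\sqrt m$ with probability tending to one. Work on this event, with $m$ large. Write $h=h_m$ and $\varphi_\zeta(s)=f_{n_m}(O(t+s,\zeta))$.

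We have $2J_m\ge a_m([\delta_0]_++[\delta_{-h}]_-)$. Hence, for a set of $\zeta$ of $\chi$-measure at least $\frac12$, both $\ell(\varphi_\zeta(0))$ and $\ell(-\varphi_\zeta(-h))$ are at most $\ell(0)/2$. For such $\zeta$,
$$\varphi_\zeta(0)\ge c_0:=\frac{\ell(0)}{2\,\mathrm{Lip}(\ell)},\qquad\varphi_\zeta(-h)\le0 .$$
By (S), $|\varphi_\zeta''|\le C\lambda_{n_m}^{-1/2}\le C2^{p_m}/h$. Linear extrapolation from the points $0$ and $-h$ gives, for $2h\le z\le u_m$ and large $m$,
$$\varphi_\zeta(-z)\le-\frac{c_0(z-h)}h+\frac{C2^{p_m}z^2}h\le-\Big(\frac{c_0}2-\frac Cm\Big)\frac zh\le-\frac{c_0z}{4h}.$$

Convexity and $\ell(0)>\ell(+\infty)$ imply $\ell(-z)\ge cz$ for all $z\ge0$. Since $2J\ge[\mu_m]_+$, the equality in (10) gives
$$\mathcal R_J(f_{n_m})\ge\frac ch\int_{s<0}|s|\,d\mu_m=cm .$$
The risk thus tends to infinity in probability along $(n_m)$. The labels are deterministic under $J$, so $\mathcal R_J^\star=0$, and $\mathcal H$ is rich by (P). Hence $\kappa$ does not certify $(\lambda_n)$, which proves 1 ⇒ 3. ∎
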